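# Computing the Meet of Join-Endomorphisms: Linear Time in Finitely Generated Varieties, Quadratic Time in General

Claude

*Autonomous unpublished manuscript*

**Abstract.** The join-endomorphisms of an $n$-element lattice $L$ form a lattice $\mathcal E(L)$. We study the time needed to compute $f\sqcap_{\mathcal E(L)}g$ when joins and meets in $L$ have unit cost. The known bounds are $O(n)$ for distributive lattices and $O(n^3)$ for arbitrary ones. (1) Given the Hasse diagram of $L$ and a bound $s$ on the size of its subdirectly irreducible quotients, we solve the problem in time $O(s^3n)$. This extends the linear bound from distributive lattices ($s=2$) to every finitely generated variety of lattices. (2) We solve the problem for every lattice in worst-case time $O(n^2)$, using only joins and meets to access $L$. (3) We prove that, with this access, $\Omega(n^2)$ operations are necessary. (4) If polynomial preprocessing of $L$ is allowed, we show that time $O(n^{2-\varepsilon})$ would give an exponential improvement over exhaustive search for the satisfiability of unrestricted Boolean circuits.

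## 1. Introduction

Join-preserving maps on a lattice model modal operators, dilations of images, and the knowledge of agents. Combining two such maps often amounts to taking their greatest lower bound in $\mathcal E(L)$. For example, Quintero, Pinzón, Ramírez and Valencia [QPRV22] show that the distributed knowledge of two agents is the meet of their knowledge operators. This meet is not the pointwise one, and $\mathcal E(L)$ may be exponentially larger than $L$, so an efficient algorithm has to work in $L$ itself.

### 1.1. Computing the Meet without Distributivity

The algorithms of [QRRV20] use $O(n^2)$ operations on distributive lattices and $O(n^3)$ on arbitrary ones. The main theorem of [QPRV22] lowers the first bound to $O(n)$; see also [PQRRV22]. It rests on the fact that, in a distributive lattice, the meet is pointwise at the join-irreducible elements. This already fails in the five-element lattice $\mathbf M_3$. For arbitrary lattices, [QPRV22] gives algorithms that behave almost quadratically in experiments, but whose proved bound is $O(n^4)$. To our knowledge, $O(n^3)$ has remained the best worst-case bound.

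We shall see that linear time does not depend on distributivity. If the subdirectly irreducible quotients of $L$ have bounded size, the pointwise meet can be repaired in a bounded number of rounds, each of which inspects a bounded number of covers per element. For arbitrary lattices, a different schedule of the same repairs takes quadratic time.

### 1.2. Limits on Faster Algorithms

Whether quadratic time is necessary may depend on how $L$ is presented. When only its operations are available, we prove an unconditional lower bound. When $L$ can be preprocessed, which includes building its Hasse diagram, we give a reduction from circuit satisfiability.

### 1.3. Main Results and Organization

With unit-cost lattice operations, our contributions are as follows.

1. Given the Hasse diagram and a bound $s$ on the size of the subdirectly irreducible quotients, the meet is computable in time $O(s^3n)$ (Theorem 3.6). This is $O(n)$ in the variety generated by any fixed finite lattice (Corollary 3.7).
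2. For every lattice, the meet is computable in time $O(n^2)$. After one $O(n^2)$ preprocessing of $L$, each meet costs $O(n+|\mathcal J||\mathcal M|)$, where $\mathcal J$ and $\mathcal M$ are the sets of join- and meet-irreducible elements (Theorem 3.9).
3. Algorithms that access $L$ only through joins and meets need $\Omega(n^2)$ of them, even with randomization (Theorem 4.2). In this model the complexity is therefore $\Theta(n^2)$.
4. An $O(n^{2-\varepsilon})$ algorithm with polynomial preprocessing would decide satisfiability of circuits with $\nu$ inputs and size $\ell$ in time $2^{(1-\delta)\nu}\ell^{O(1)}$ for some $\delta>0$ (Theorem 4.3).

Section 2 collects known tools. Section 3 contains the algorithms and Section 4 the lower bounds.

## 2. Notation, Definitions and Standard Facts

**Lattices.** All lattices are finite and have at least two elements. We write $\sqsubseteq,\sqcup,\sqcap,\bot,\top$ for the order, operations and bounds. The set $\mathcal J$ of *join-irreducible* elements of $L$ consists of those with exactly one lower cover. The set $\mathcal M$ of *meet-irreducible* elements is defined dually. Put
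$$\mathcal J_x=\{j\in\mathcal J\mid j\sqsubseteq x\},\qquad \mathcal M_x=\{m\in\mathcal M\mid x\sqsubseteq m\}.$$

A lattice is *subdirectly irreducible* if it has a least nontrivial congruence. Let $s(L)$ be the largest size of a subdirectly irreducible homomorphic image of $L$. The *variety generated by* $K$ is the class of lattices satisfying all identities of $K$.

**Proposition 2.1** ([Grä11, Jón67]).

- **P.1** Every $x\in L$ satisfies $x=\bigsqcup\mathcal J_x=\bigsqcap\mathcal M_x$.
- **P.2** (Birkhoff) Any two distinct elements of $L$ are separated by a homomorphism onto a subdirectly irreducible lattice.
- **P.3** (Jónsson) If $L$ lies in the variety generated by a finite lattice $K$, then $s(L)\le|K|$.
- **P.4** $L$ is distributive iff $s(L)=2$.

**Maps.** A *join-morphism* preserves $\bot$ and binary joins, and $\mathcal E(L)$ is the set of join-morphisms $L\to L$. Maps are ordered pointwise. Join-morphisms are closed under pointwise joins, including the empty one. Hence every map $u$ has a greatest join-morphism $u^\circ$ below it.

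**Biclosed relations.** A *closure system* on a finite set $X$ is a family of subsets that contains $X$ and is closed under intersection. Let $\mathcal A$ and $\mathcal B$ be closure systems on $X$ and $Y$. A relation $R\subseteq X\times Y$ is *biclosed* if every row $R(x)$ lies in $\mathcal B$ and every column $R^{-1}(y)$ lies in $\mathcal A$. Intersections of biclosed relations are biclosed, so every $R$ has a least biclosed superset $[R]$.

The following correspondence is known [DL01]. We include a proof for completeness.

**Proposition 2.2.** *The formula $h_R(S)=\bigcap_{x\in S}R(x)$ defines an order-reversing isomorphism from the biclosed relations onto the join-morphisms $(\mathcal A,\subseteq)\to(\mathcal B,\supseteq)$. In particular, the meet of $h_F$ and $h_G$ is $h_{[F\cup G]}$.*

*Proof.* Write $\overline S$ for the closure of $S\subseteq X$ in $\mathcal A$. If $R$ is biclosed, the set $\bigcap_{x\in S}R(x)=\{y\mid S\subseteq R^{-1}(y)\}$ is unchanged when $S$ is replaced by $\overline S$. Thus $h_R$ preserves joins and $h_R(\overline{\{x\}})=R(x)$. It follows that $R\subseteq R'$ iff $h_{R'}\sqsubseteq h_R$.

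Conversely, given a join-morphism $h$, put $R(x)=h(\overline{\{x\}})$. Then $h(\overline S)=\bigcap_{x\in S}R(x)$ for all $S$. If $S=R^{-1}(y)$ and $x\in\overline S$, then $y\in h(\overline S)\subseteq R(x)$, so $x\in S$. Hence $R$ is biclosed and $h=h_R$. ∎

**Cost model.** We use a RAM with $O(\log n)$-bit words. Elements of $L$ are numbered, maps are arrays, and a join or meet takes one step. Our upper bounds count all steps, not only lattice operations. By the *Hasse diagram* we mean the lists of lower and upper covers of each element. The linear algorithm of [QPRV22] likewise assumes access to lower covers.

## 3. Computing the Meet of Join-Endomorphisms

We solve the following more general problem, which is also considered in [QPRV22].

**Problem 3.1.** Given a lattice $L$ of size $n$ and a map $u:L\to L$, compute $u^\circ$.

Taking $u(x)=f(x)\sqcap g(x)$ gives $u^\circ=f\sqcap_{\mathcal E(L)}g$. The meet of $k$ join-endomorphisms reduces to Problem 3.1 in the same way, in time $O(kn)$.

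Apply Proposition 2.2 to the closure systems $\{\mathcal J_x\mid x\in L\}$ on $\mathcal J$ and $\{\mathcal M_x\mid x\in L\}$ on $\mathcal M$. By P.1, both resulting lattices are copies of $L$. A map $h\in\mathcal E(L)$ then corresponds to
$$R_h=\{(j,m)\in\mathcal J\times\mathcal M\mid h(j)\sqsubseteq m\}.$$
For $j\in\mathcal J$ define
$$\varphi_0(j)=\bigsqcap\{u(x)\mid x\sqsupseteq j\},\qquad\text{and let}\qquad R_0=\{(j,m)\mid\varphi_0(j)\sqsubseteq m\}.$$
If $u$ is monotone, then $\varphi_0(j)=u(j)$.

**Lemma 3.2.** $R_{u^\circ}=[R_0]$.

*Proof.* Let $h\in\mathcal E(L)$. Since $h(x)=\bigsqcup h(\mathcal J_x)$, we have $h\sqsubseteq u$ iff $h(j)\sqsubseteq\varphi_0(j)$ for all $j\in\mathcal J$. By P.1 this holds iff $R_0\subseteq R_h$. Now use Proposition 2.2. ∎

It suffices to find $h=u^\circ$ on $\mathcal J$. As in [QPRV22], the other values are obtained from the bottom up by
$$h(\bot)=\bot,\qquad h(x)=h(c)\sqcup h(c')\quad\text{where }c,c'\sqsubset x\text{ and }c\sqcup c'=x.\tag{1}$$
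Any two distinct lower covers of $x$ can serve as $c,c'$.

### 3.1. An Algorithm for Finitely Generated Varieties

Fix an integer $s\ge s(L)$. The next lemma provides two substitutes for distributivity. The first will bound the number of rounds, and the second the cost of a round.

**Lemma 3.3.** *Let $j\in\mathcal J$.*

*(a) There is a set $P\subseteq\mathcal J$ with $j\in P$ and $|P|\le s-1$ such that, for every $p\in P$ and every down-set $D$ of $\mathcal J$,*
$$p\sqsubseteq\bigsqcup D\iff p\sqsubseteq\bigsqcup(D\cap P).$$

*(b) Every $x\sqsupseteq j$ has at most $s-1$ lower covers $c$ with $j\not\sqsubseteq c$.*

*The dual statements hold for $\mathcal M$.*

*Proof.* Let $j_*$ be the lower cover of $j$. By P.2 there is a surjective homomorphism $\pi:L\to S$ with $|S|\le s$ and $\pi(j_*)\ne\pi(j)$. Define $\lambda(a)=\bigsqcap\{x\mid a\sqsubseteq\pi(x)\}$. Then
$$\pi\lambda(a)=a,\qquad\lambda(a)\sqsubseteq x\iff a\sqsubseteq\pi(x).$$
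Being a left adjoint, $\lambda$ preserves joins. We have $\lambda\pi(j)\sqsubseteq j$ and $\lambda\pi(j)\not\sqsubseteq j_*$, so $\lambda\pi(j)=j$.

(a) Let $P$ be the set of all $\lambda(a)$ with $a$ join-irreducible in $S$. Then $|P|\le s-1$. Such an element $\lambda(a)$ is not $\bot$. If it equals $x\sqcup x'$, then $a=\pi(x)\sqcup\pi(x')$, so $a=\pi(x)$, say, and $\lambda(a)=x$. Hence $P\subseteq\mathcal J$. Every value of $\lambda$ is a join of elements of $P$. As $j$ is such a value and is join-irreducible, $j\in P$.

Suppose $p=\lambda(a)\sqsubseteq\bigsqcup D$. Applying $\lambda\pi$ gives $p\sqsubseteq\bigsqcup_{d\in D}\lambda\pi(d)$. Each $\lambda\pi(d)$ is a join of elements of $P$ below $d$, and these belong to $D$. Thus $p\sqsubseteq\bigsqcup(D\cap P)$. The converse is trivial.

(b) Since $j=\lambda\pi(j)$, we have $j\sqsubseteq z$ iff $\pi(j)\sqsubseteq\pi(z)$. So each cover $c$ in question satisfies $\pi(c)\ne\pi(x)$. Two distinct such covers satisfy $\pi(c)\sqcup\pi(c')=\pi(x)$, which forces $\pi(c)\ne\pi(c')$. Therefore $\pi$ maps these covers injectively into $S\setminus\{\pi(x)\}$.

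The dual statements follow because reversing the order does not change $s(L)$. ∎

Starting from $\varphi_0$, define $\psi_t:\mathcal M\to L$ and $\varphi_{t+1}:\mathcal J\to L$ by
$$\psi_t(m)=\bigsqcup\{j\in\mathcal J\mid\varphi_t(j)\sqsubseteq m\},\qquad\varphi_{t+1}(j)=\bigsqcap\{m\in\mathcal M\mid j\sqsubseteq\psi_t(m)\}.\tag{2}$$

**Lemma 3.4.** *For $t=(s-1)^2$, the map $\varphi_t$ is the restriction of $u^\circ$ to $\mathcal J$.*

*Proof.* Put $R_t=\{(j,m)\mid\varphi_t(j)\sqsubseteq m\}$ and $R'_t=\{(j,m)\mid j\sqsubseteq\psi_t(m)\}$. Closing the columns of $R_t$ gives $R'_t$, and closing the rows of $R'_t$ gives $R_{t+1}$. Hence
$$R_t\subseteq R'_t\subseteq R_{t+1}\subseteq[R_0].$$
If $R_t=R_{t+1}$, then $R_t$ is biclosed and equals $[R_0]$. By Lemma 3.2 and P.1, it thus suffices to prove this equality for $t=(s-1)^2$.

Fix $(j,m)$. Take $P\ni j$ from Lemma 3.3(a), and $Q\ni m$ from its dual. All maps $\varphi_t$ and $\psi_t$ are monotone by their definitions. So the columns of $R_t$ are down-sets of $\mathcal J$, and the rows of $R'_t$ are up-sets of $\mathcal M$. For $(p,q)\in P\times Q$ we obtain
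$$(p,q)\in R'_t\iff p\sqsubseteq\bigsqcup\{p'\in P\mid(p',q)\in R_t\},$$
$$(p,q)\in R_{t+1}\iff q\sqsupseteq\bigsqcap\{q'\in Q\mid(p,q')\in R'_t\}.$$
Thus $R_{t+1}\cap(P\times Q)$ is a function of $R_t\cap(P\times Q)$, and this function does not depend on $t$. These sets grow strictly until two consecutive ones agree, and are constant afterwards. Since $|P\times Q|\le(s-1)^2$, they are constant from $t=(s-1)^2$ on. The pair $(j,m)$ was arbitrary, so $R_t=R_{t+1}$ for this $t$. ∎

To implement (2), define for $w:L\to L$, $j\in\mathcal J$ and $m\in\mathcal M$
$$\mathrm{Down}(w)(j)=\bigsqcap_{x\sqsupseteq j}w(x),\qquad\mathrm{Up}(w)(m)=\bigsqcup_{x\sqsubseteq m}w(x).$$
Traversing the whole Hasse diagram would be too slow, since even a Boolean lattice has $\Theta(n\log n)$ covering pairs.

**Lemma 3.5.** *Given $s$ and the Hasse diagram, $\mathrm{Down}(w)$ and $\mathrm{Up}(w)$ can be computed in time $O(sn)$.*

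*Proof.* Form a directed acyclic graph with arcs from each $x$ to its first $s$ lower covers, or to all of them if there are fewer. If $j\in\mathcal J$ and $j\sqsubset x$, then some selected cover $c$ of $x$ satisfies $j\sqsubseteq c$. This is clear when all covers are selected, and follows from Lemma 3.3(b) otherwise. By induction, $j$ is reachable from $x$ iff $j\sqsubseteq x$.

Visit the vertices in topological order, performing $w(c)\gets w(c)\sqcap w(x)$ for each arc $x\to c$. Each vertex ends with the meet of the original values of all vertices that reach it. At $j$ this is $\mathrm{Down}(w)(j)$. The graph has at most $sn$ arcs, and $\mathrm{Up}$ is dual. ∎

```
Algorithm 1: SweepMeet(u, s)
  φ ← Down(u)
  repeat (s−1)² times:
      w ← constant ⊥;  for j ∈ J: w(φ(j)) ← w(φ(j)) ⊔ j
      ψ ← Up(w)
      w ← constant ⊤;  for m ∈ M: w(ψ(m)) ← w(ψ(m)) ⊓ m
      φ ← Down(w)
  return the extension of φ given by (1)
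```

**Theorem 3.6.** *Given the Hasse diagram of $L$ and an integer $s\ge s(L)$, Algorithm 1 computes $u^\circ$ in time $O(s^3n)$.*

*Proof.* The sets $\mathcal J$ and $\mathcal M$ are read off the cover lists in time $O(n)$. The first line computes $\varphi_0$, and each round computes (2). Each of these takes time $O(sn)$ by Lemma 3.5. By Lemma 3.4, the final $\varphi$ agrees with $u^\circ$ on $\mathcal J$. We evaluate (1) using two selected lower covers, in reverse topological order of the graph of Lemma 3.5. ∎

Combining this with P.3 gives the linear bound.

**Corollary 3.7.** *Fix a finite lattice $K$. For lattices $L$ of size $n$ in the variety generated by $K$, given with their Hasse diagrams, $f\sqcap_{\mathcal E(L)}g$ can be computed in time $O(n)$.*

When $K$ is the two-element chain, this is the bound of [QPRV22] for distributive lattices. The corollary also covers, for instance, all sublattices of products of copies of $\mathbf M_3$ and the pentagon.

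### 3.2. An Algorithm for Arbitrary Lattices

When $s(L)$ is large, we build $[R_0]$ one pair at a time. A new pair may enlarge the closure of its row and of its column. Rescanning these after every change would only give a cubic bound, so we need to list just the new entries. For this we borrow the technique of jumping between mismatches from string matching [LV86, Gus97].

**Lemma 3.8.** *After $O(n^2)$ preprocessing that uses only $\sqcup$ and $\sqcap$, the following holds. For any $a\sqsubseteq b$, each of the sets $\mathcal J_b\setminus\mathcal J_a$ and $\mathcal M_a\setminus\mathcal M_b$ can be listed in time $O(1+k)$, where $k$ is its size. Moreover, (1) can be evaluated on all of $L$ in time $O(n)$.*

*Proof.* Compute the order relation, and sort $L$ by the sizes of the principal down-sets. For each $x\ne\bot$, accumulate the join of the elements strictly below $x$. If it never reaches $x$, then $x\in\mathcal J$. Otherwise, the step at which it first does so supplies $c,c'$ for (1). Find $\mathcal M$ dually. All this takes time $O(n^2)$.

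Concatenate the characteristic vectors of the sets $\mathcal J_x$ into a binary string of length $n|\mathcal J|$. A binary string can be preprocessed in linear time so that the length of the longest common prefix of any two suffixes is returned in constant time ([HT84]; [Gus97, §9.1]). Compare the vectors of $\mathcal J_a$ and $\mathcal J_b$ from left to right. One query either finds the next mismatch or shows that none remains within the vectors. The mismatches are exactly the elements of $\mathcal J_b\setminus\mathcal J_a$. Treat $\mathcal M$ in the same way. ∎

In Algorithm 2, $R$ is a Boolean table on $\mathcal J\times\mathcal M$. The call `Insert(j,m)` does nothing if $(j,m)\in R$. Otherwise it adds the pair to $R$ and to a queue.

```
Algorithm 2: PairMeet(u)
  R ← ∅;  φ ← constant ⊤ on J;  ψ ← constant ⊥ on M
  for (j,m) ∈ R₀: Insert(j,m)
  while the queue is not empty:
      remove a pair (j,m) from the queue
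      a ← φ(j);  φ(j) ← a ⊓ m
      for m′ ∈ M_φ(j) \ M_a: Insert(j,m′)
      b ← ψ(m);  ψ(m) ← b ⊔ j
      for j′ ∈ J_ψ(m) \ J_b: Insert(j′,m)
  return the extension of φ given by (1)
```

**Theorem 3.9.** *For every lattice $L$ of size $n$, accessed only through $\sqcup$ and $\sqcap$, Problem 3.1 can be solved in time $O(n^2)$. After the preprocessing of Lemma 3.8, each meet $f\sqcap_{\mathcal E(L)}g$ takes time $O(n+|\mathcal J||\mathcal M|)$.*

*Proof.* Between iterations, $\varphi(j)$ is the meet of those $m$ for which $(j,m)$ has left the queue. So $\mathcal M_{\varphi(j)}$ is the closure of the set of these $m$. Also $\mathcal M_{\varphi(j)}\subseteq R(j)$, because $\mathcal M_\top=\emptyset$ and each later addition is inserted. The dual statements hold for $\mathcal J_{\psi(m)}$ and the column $R^{-1}(m)$.

Every pair inserted in the main loop lies in the closure of a row or column of the current $R$. By induction, $R\subseteq[R_0]$ throughout. At termination every pair of $R$ has left the queue, so
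$$R(j)=\mathcal M_{\varphi(j)},\qquad R^{-1}(m)=\mathcal J_{\psi(m)}.$$
Thus $R$ is biclosed and contains $R_0$, whence $R=[R_0]$. By Lemma 3.2 and P.1, $\varphi$ agrees with $u^\circ$ on $\mathcal J$.

Each pair enters the queue at most once. For fixed $j$, the value $\varphi(j)$ only decreases, so the sets listed for row $j$ are disjoint and have total size at most $|\mathcal M|$. Likewise, the sets listed for a column have total size at most $|\mathcal J|$. By Lemma 3.8, the running time once $\varphi_0$ is known is $O(n+|\mathcal J||\mathcal M|)$. Computing $\varphi_0$ takes time $O(n^2)$ in general, and for a meet it is simply $\varphi_0(j)=f(j)\sqcap g(j)$. ∎

After preprocessing, meets therefore take linear time whenever $|\mathcal J||\mathcal M|=O(n)$. This includes the lattice of partitions of a $k$-set, where $|\mathcal J|=\binom k2$ and $|\mathcal M|=2^{k-1}-1$. It also includes the weak order on its $k!$ permutations, where $|\mathcal J|=|\mathcal M|=2^k-k-1$.

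We now have a linear bound for several non-distributive classes and a quadratic bound for all lattices. The next section asks whether the quadratic bound can be improved.

## 4. Lower Bounds

It is convenient to work with maps between two different lattices.

**Lemma 4.1.** *Let $L$ be obtained by placing $A$ above $B$ and identifying $\bot_A$ with $\top_B$. For a join-morphism $f:A\to B$, put $\tilde f(x)=f(x\sqcup\bot_A)$. Then $\tilde f\in\mathcal E(L)$. If $h$ is the meet of the join-morphisms $f,g:A\to B$, then $\tilde h=\tilde f\sqcap_{\mathcal E(L)}\tilde g$.*

*Proof.* The map $\tilde f$ is a composite of join-morphisms $L\to A\to B\to L$, and $f\mapsto\tilde f$ is an order embedding. Any $e\in\mathcal E(L)$ below $\tilde f$ takes values in $B$ and sends $\bot_A$ to $\bot$. So it restricts to a join-morphism $A\to B$ and satisfies $e(x)=e(x\sqcup\bot_A)$. The image of the embedding is thus a down-set, and the claim follows. ∎

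### 4.1. Lattices Given by Their Operations

**Theorem 4.2.** *Suppose a randomized algorithm accesses $L$ only through $\sqcup$ and $\sqcap$, and computes $f\sqcap_{\mathcal E(L)}g$ with probability at least $2/3$ on every input. Then on lattices of size $n=6k+3$ it performs at least $k^2/3$ operations in the worst case.*

*Proof.* Let $A_0$ have elements $\bot,\top$ and $a_i,b_i,b'_i,c_i$ for $1\le i\le k$. Apart from the bounds, its only comparabilities are $b_i,b'_i\sqsubset c_i$. Obtain $A_{ij}$ by adding $a_i\sqsubset c_j$. Each of these posets is a tree rooted at $\top$ with a bottom adjoined, hence a lattice. Let $B$ consist of $\bot,\top$ and $2k$ atoms $p_i,q_i$. Define $f$ and $g$ by
$$f(\bot)=g(\bot)=\bot,\qquad f(a_i)=g(a_i)=p_i,\qquad f(b_i)=g(b'_i)=q_i,$$
with all other values $\top$.

These are join-morphisms on $A_0$ and on every $A_{ij}$. Indeed, if $x,y$ are distinct and not $\bot$, then $x\sqcup y$ is $\top$ or some $c_l$. So $f(x\sqcup y)=\top=f(x)\sqcup f(y)$, and likewise for $g$.

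Let $h$ be their meet. On $A_0$, consider the map that preserves the bounds, sends $a_i$ to $p_i$, and sends $b_i,b'_i,c_i$ to $q_i$. It is a join-morphism below $f$ and $g$, so $h(a_i)=p_i$. On $A_{ij}$, however,
$$h(a_i)\sqsubseteq p_i\sqcap\bigl(h(b_j)\sqcup h(b'_j)\bigr)\sqsubseteq p_i\sqcap q_j=\bot.$$

Lemma 4.1 gives lattices $L_0$ and $L_{ij}$ on the same $6k+3$ elements, with the same input arrays. Their operations differ only on the pairs $\{a_i,x\}$ with $x\in\{b_j,b'_j,c_j\}$. So one operation distinguishes $L_0$ from at most one $L_{ij}$.

If the algorithm performs at most $T$ operations on $L_0$, then for some $(i,j)$ it performs a distinguishing one with probability at most $T/k^2$. Otherwise its runs on $L_0$ and $L_{ij}$ with the same random bits coincide. The correct outputs differ, so $T/k^2\ge2/3-1/3$. ∎

### 4.2. Lattices That May Be Preprocessed

The previous argument hides a covering pair, so it does not apply once the Hasse diagram is known. For that situation we prove the following.

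**Theorem 4.3.** *Suppose that, for some constants $c,\varepsilon>0$, a deterministic algorithm preprocesses the operation tables of any lattice $L$ in time $O(n^c)$ and then computes $f\sqcap_{\mathcal E(L)}g$, for any $f,g\in\mathcal E(L)$, in time $O(n^{2-\varepsilon})$. Then for some $\delta>0$, satisfiability of Boolean circuits with $\nu$ inputs and size $\ell\ge\nu$ can be decided in time $2^{(1-\delta)\nu}\ell^{O(1)}$.*

We first express one evaluation of a circuit as a biclosure. We then make two lattices of size $N\ell^{O(1)}$ perform $N^2$ evaluations.

**Evaluating a circuit.** By De Morgan's laws, the negation of the given circuit is computed by a circuit $\Gamma$ of size $O(\ell)$ whose sources are the $2\nu$ literals and whose other nodes are AND and OR gates. Discarding trivial cases, we may assume that each gate has two distinct predecessors and that the output $o$ is a gate without outgoing wires. We must decide whether $\Gamma$ accepts every assignment.

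Let $U$ consist of the nodes, the wires, and two further points $z_1,z_2$. Write $\mathrm{in}(v)$ and $\mathrm{out}(v)$ for the sets of wires entering and leaving a node $v$. A set $I\subseteq\mathrm{in}(v)$ *fires* $v$ if $v$ is a literal, or $v$ is an OR gate and $I\ne\emptyset$, or $v$ is an AND gate and $I=\mathrm{in}(v)$. Define two families of subsets of $U$.

- $\mathcal A$ consists of $\emptyset$, $U$, all singletons, and the sets $\{e,v,w\}$ where $e$ is a wire from $v$ to $w$.
- $\mathcal B$ consists of $\emptyset$, $U$, the singletons of points that are not nodes, and the following sets for each node $v$ and each $I\subseteq\mathrm{in}(v)$: the set $\{v\}\cup I\cup\mathrm{out}(v)$ if $v\ne o$, and the set $\{v\}\cup I$ if $I$ does not fire $v$.

Both families have $O(\ell)$ members. They are closure systems, because two nodes share at most one wire and a subset of a non-firing set is non-firing.

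For a partial or total assignment $\sigma$, let $D_\sigma$ be $U$ without the literals that $\sigma$ makes false. For total $\sigma$, let $H_\sigma$ be the biclosure of $\{(x,x)\mid x\in D_\sigma\}$ with respect to $\mathcal A$ and $\mathcal B$.

**Lemma 4.4.** *If $\Gamma$ accepts $\sigma$, then $H_\sigma=U\times U$. Otherwise, no row of $H_\sigma$ equals $U$.*

*Proof.* We show in topological order that the row of each true node $v$ contains $\mathrm{out}(v)$. Let $e$ be a wire into $v$ from a true node $w$. Column $e$ contains $e$, and by induction it contains $w$, so it contains $v$. Hence row $v$ contains $v$ and a set that fires $v$. By the definition of $\mathcal B$, this row contains $\mathrm{out}(v)$, and it equals $U$ if $v=o$.

If $\Gamma$ accepts, column $z_r$ therefore contains $o$ and $z_r$, and so equals $U$, for $r=1,2$. Then every row contains $z_1$ and $z_2$, and so equals $U$.

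If $\Gamma$ rejects, add to the diagonal of $D_\sigma$ the pairs $(v,e)$ and $(w,e)$ for each wire $e$ from a true node $v$ to a node $w$. Each column is empty, a singleton, or a triple of $\mathcal A$. With $I$ denoting the set of true wires into $v$, the rows are:

- $\{v\}\cup I\cup\mathrm{out}(v)$ for a true node $v$, which is not $o$;
- $\{v\}\cup I$ for a false gate $v$, where $I$ does not fire $v$;
- empty for a false literal, and a singleton for any other point.

This relation is biclosed, so it contains $H_\sigma$, and none of its rows is $U$. ∎

**Stacking closure systems.** Let $\mathcal C$ be a closure system on $U$ containing $\emptyset$, and let $D_1,\dots,D_K\subseteq U$. Form a new ground set consisting of a point $*$ and, for each $x\in U$, two *tags* $x',x''$ and $K$ *copies* $x^1,\dots,x^K$. Write
$$S^i=\{x^i\mid x\in S\},\qquad Z_i=\{*\}\cup U^1\cup\dots\cup U^{i-1}.$$
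For $1\le i\le K$, a *level-$i$ set* is a set $Z_i\cup S^i\cup T$ such that $S\in\mathcal C\setminus\{U\}$ and
$$T=\emptyset,\quad\text{or}\quad T\subseteq\{x',x''\}\text{ for some }x\in S\cup(U\setminus D_i).$$
The *stack* of $\mathcal C$ along $D_1,\dots,D_K$ consists of the level sets, the singletons of tags, $\emptyset$, and the ground set.

The intersection of a level-$i$ set and a level-$l$ set with $i\le l$ is a level-$i$ set. Hence the stack is a closure system, and it has $O(K|\mathcal C||U|)$ members. Each member $C$ has the following properties.

- **S.1** $\{x\mid x^i\in C\}\in\mathcal C$ for every $i$.
- **S.2** If $C$ contains two tags, then $*\in C$.
- **S.3** If $C$ contains $Z_i$ and a tag of some $x\in D_i$, then $x^i\in C$.
- **S.4** If $U^K\subseteq C$, then $C$ is the ground set.

These are immediate from the definition. For S.3, note that a level set containing $Z_i$ has level at least $i$.

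Split the variables into two groups of size $r$ and a third group containing the rest. Put $N=2^r$, and list the assignments to the first two groups as $\alpha_1,\dots,\alpha_N$ and $\beta_1,\dots,\beta_N$. Define

- $\mathcal A^*$, with ground set $X$, as the stack of $\mathcal A$ along the $N+1$ sets $D_{\alpha_1},\dots,D_{\alpha_N},\emptyset$;
- $\mathcal B^*$, with ground set $Y$, as the stack of $\mathcal B$ along the $N$ sets $D_{\beta_1},\dots,D_{\beta_N}$.

For an assignment $\gamma$ to the third group, define the following relations from $X$ to $Y$:
$$F_\gamma=\{(x',x'),(x'',x'')\mid x\in D_\gamma\},\qquad G=\{*\}\times Y.$$
Both are biclosed. For $G$ this uses that $\{*\}=Z_1$ is a level set.

**Lemma 4.5.** *We have $Z_{N+1}\times Y\subseteq[F_\gamma\cup G]$ iff $\Gamma$ accepts $\alpha_i\beta_j\gamma$ for all $i,j$.*

*Proof.* Suppose all these assignments are accepted, and let $R=[F_\gamma\cup G]$. We show $Z_i\times Y\subseteq R$ by induction on $i$. The case $i=1$ is given by $G$, so assume the claim for some $i\le N$.

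Let $x\in D_{\alpha_i}\cap D_\gamma$. Column $x'$ contains $Z_i$ and $x'$, so it contains $x^i$ by S.3. The same holds for column $x''$. Thus row $x^i$ contains $x'$ and $x''$, and also $*$ by S.2.

By S.1, each relation $R_{ij}=\{(x,y)\mid(x^i,y^j)\in R\}$ is biclosed for $\mathcal A$ and $\mathcal B$. We show $R_{ij}=U\times U$ by a second induction, on $j$. Put $\sigma=\alpha_i\beta_j\gamma$ and let $x\in D_\sigma=D_{\alpha_i}\cap D_{\beta_j}\cap D_\gamma$. Row $x^i$ contains $x'$ and $*$, and by induction it contains $U^l$ for all $l<j$. By S.3 it contains $x^j$. Hence $R_{ij}\supseteq H_\sigma$, which is $U\times U$ by Lemma 4.4.

Taking $j=N$, we see that for every $x\in U$, row $x^i$ contains $U^N$, and so equals $Y$ by S.4. This proves $Z_{i+1}\times Y\subseteq R$.

Conversely, suppose $\sigma=\alpha_i\beta_j\gamma$ is rejected. Define
$$\begin{aligned}R={}&F_\gamma\cup(Z_i\times Y)\cup(U^i\times Z_j)\cup\{(x^i,y^j)\mid(x,y)\in H_\sigma\}\\&\cup\{(x^i,x'),(x^i,x'')\mid x\in D_{\alpha_i}\cap D_\gamma\}.\end{aligned}$$
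The row of a point of $Z_i$ is $Y$. The row of a tag is empty or the singleton of that tag, and the row of $x^l$ is empty for $l>i$. The row of $x^i$ is
$$Z_j\cup H_\sigma(x)^j\cup T,$$
where $T=\{x',x''\}$ if $x\in D_{\alpha_i}\cap D_\gamma$, and $T=\emptyset$ otherwise. This is a level-$j$ set. Indeed, $H_\sigma(x)\ne U$ by Lemma 4.4, and if $T\ne\emptyset$ and $x\in D_{\beta_j}$, then $x\in D_\sigma$ and so $x\in H_\sigma(x)$.

The columns are as follows.

| Point of $Y$ | Column |
|---|---|
| a point of $Z_j$ | $Z_{i+1}$ |
| $y^j$ | $Z_i\cup(H_\sigma^{-1}(y))^i$ |
| $y^l$ with $l>j$, or a tag of $x\notin D_\gamma$ | $Z_i$ |
| a tag $\tau$ of $x\in D_\gamma\setminus D_{\alpha_i}$ | $Z_i\cup\{\tau\}$ |
| a tag $\tau$ of $x\in D_\gamma\cap D_{\alpha_i}$ | $Z_i\cup\{x^i,\tau\}$ |

Each is a level-$i$ set or equals $Z_{i+1}$, which lies in $\mathcal A^*$ because that stack has $N+1$ levels. So $R$ is biclosed and contains $F_\gamma\cup G$. The points $x^i$ belong to $Z_{N+1}$ and their rows are not $Y$. Hence $Z_{N+1}\times Y\not\subseteq[F_\gamma\cup G]$. ∎

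*Proof of Theorem 4.3.* Apply Lemma 4.1 to $A=(\mathcal A^*,\subseteq)$ and $B=(\mathcal B^*,\supseteq)$. The resulting lattice $L$ has size $n=O(N\ell^2)$ and does not depend on $\gamma$. Its tables can be built directly in time $O((N\ell)^{c_0})$ for an absolute constant $c_0\ge1$. We may assume $c\ge c_0$ and $\varepsilon\le1$. Choose $r=\lfloor\nu/(2c)\rfloor$. Building and preprocessing $L$ then takes time $2^{\nu/2}\ell^{O(1)}$.

The map $h_G$ is fixed. The map $h_{F_\gamma}$ sends $\emptyset$ to $Y$, fixes the singletons of tags of elements of $D_\gamma$, and sends every other set to $\emptyset$. So its array can be written in time $O(n)$.

For each $\gamma$, compute the meet $h$ of these two maps through Lemma 4.1, and afterwards undo any changes to the preprocessed memory. By Proposition 2.2 and Lemma 4.5, $h(Z_{N+1})=Y$ iff $\Gamma$ accepts all extensions of $\gamma$. These computations take total time
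$$\frac{2^\nu}{N^2}\cdot O(n^{2-\varepsilon})\le2^\nu N^{-\varepsilon}\ell^{O(1)}.$$
The theorem follows with $\delta=\varepsilon/(2c)$. ∎

Williams [Wil13] proved that a superpolynomial deterministic improvement over exhaustive search, for satisfiability of circuits of every polynomial size, implies $\mathsf{NEXP}\not\subseteq\mathsf{P/poly}$. The hypothesis of Theorem 4.3 therefore implies this separation.

## 5. Concluding Remarks and Related Work

We have extended the linear bound of [QPRV22] to all finitely generated varieties, given the Hasse diagram, and lowered the cubic bound of [QRRV20] to a quadratic one. The quadratic bound is optimal when $L$ is given by its operations. With preprocessing, our evidence for its optimality is conditional. We do not determine the complexity of the particular algorithms `GMeetMono` and `GMeetMonoLazy` of [QPRV22]. The best dependence on $s$ also remains open: Theorem 3.6 gives $O(s^3n)$, while a bound $O(s^{1-\varepsilon}n)$ would meet the hypothesis of Theorem 4.3, because $s(L)\le n$.

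Our representation of join-morphisms is that of Domenach and Leclerc [DL01]. Closely related forms are the bonds of formal concept analysis [GW99] and the bi-ideals in tensor products of semilattices. Iterations like (2) appear as the adjustment sequences of Grätzer and Wehrung [GW99a]. For $\mathbf M_3\otimes L$, they express termination within a fixed number of steps as a lattice identity [GW99b], which is the closest precedent we know for Lemma 3.4. Lemma 3.3(a) is a form of the standard description of quotients by join-dependency [FJN95]. Section 3.1 combines these ideas with the sparse traversal of Lemma 3.5 to obtain a running time.

Listing partial assignments to prove quadratic hardness goes back to [Wil05], and uneven splits of the variables are used in [AV14] to absorb polynomial preprocessing. Basing such reductions on representations richer than CNF was proposed in [AHVW16]. This matters here, since subexponential algorithms for $k$-CNF formulas were announced in 2026 [Ope26]. We know of no algorithm that achieves the conclusion of Theorem 4.3 for unrestricted circuits.
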